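# Near-Perfect Layer-Wise Alignment Can Leave Every Reachable Global Minimum Unstable in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternatives to backpropagation are usually justified by layer-wise alignment: if feedback weights stay close to forward weights, learning should resemble gradient descent. We show that no fixed positive tolerance supports this argument at every depth. We study the population learning flow of a leaky ReLU student and a random teacher of the same architecture. Both have $L$ layers, width $m$ and $m$ outputs, and the teacher ignores half of the coordinates of a Gaussian input. Each feedback weight equals the current forward weight times a fixed gain drawn uniformly from $[1-\varepsilon,1+\varepsilon]$. Suppose $L$ exceeds a constant times $\varepsilon^{-2}\log(1/\varepsilon)$. Then, with probability tending to one as $m\to\infty$, every global minimum that shares the conserved quantities of a Gaussian initialization repels almost all nearby points. If the feedback copies only signs, with the same gains, depth of order $\log(1/\varepsilon)$ suffices. If the feedback is frozen at an approximate copy of the teacher's weights, the teacher itself repels. The main tool is a large-deviation bound for the spectrum of a matrix with independent Gaussian rows.

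## 1. Introduction

Backpropagation sends errors through the transposes of the forward weights. A brain or an analog circuit must send them through separate connections, which cannot be exact copies. It therefore matters how accurate the copy has to be.

The evidence has suggested that little accuracy is needed. Feedback Alignment (FA) learns with fixed random feedback, toward which the forward weights turn (Lillicrap et al., 2016). Where FA falls short, copying the signs of the weights or estimating their values recovers much of the lost performance (Liao et al., 2016; Xiao et al., 2019; Akrout et al., 2019).

Robertson & Koyejo (2023) gave this picture a basis in nonlinear networks. They proved a conservation law that keeps suitably initialized layers aligned with their feedback. They left open whether such alignment suffices for convergence, and pointed to large width as a setting where it might help.

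We give a negative answer when the task grows with the width. The student learns a random teacher of its own architecture, with as many outputs as neurons per layer, from Gaussian inputs that include irrelevant coordinates. We make three contributions.

First, we let every feedback weight track its forward weight at all times, up to a small fixed random gain. In sufficiently deep and wide leaky ReLU networks, every global minimum allowed by the conservation laws is then unstable with high probability. The same holds for sign feedback with random gains. Second, for FA with feedback frozen near the teacher's weights, the teacher is unstable although alignment is conserved. Third, we prove the random matrix estimate behind both results.

In this model, a rule can therefore be almost perfectly aligned in every layer and still be unable to hold a solution. Avoiding this requires the relative error of the feedback to be $O(\sqrt{\log L/L})$.

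## 2. Related Work

Convergence of FA is known for classes of linear networks (Lillicrap et al., 2016; Baldi et al., 2018; Girotti et al., 2021) and for wide networks in the kernel regime (Song et al., 2021; Boopathy & Fiete, 2022). Bordelon & Pehlevan (2022) describe infinitely wide networks with partially correlated feedback. Robertson & Koyejo (2024) extend their conservation law to single neurons and to sign feedback. They use it to prove convergence of two-layer networks on certain separable data. The corresponding law for gradient descent is due to Du et al. (2018).

The closest negative results concern feedback that is independent of the solution. Garg & Vempala (2022) prove that FA can be suboptimal for low-rank matrix factorization. Refinetti et al. (2021) observe that FA selects well-aligned solutions among equivalent ones, and that a two-layer ReLU student fails when its feedback has the wrong signs. Chu & Bacho (2023) find numerically that solutions of backpropagation can repel FA, and raise the possibility that no stable solution exists. Boeshertz et al. (2026) study failure at depth empirically and relate it to stalled alignment. In our main theorem all signs are correct, and the alignment can be arbitrarily close to one.

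Spectral large deviations at speed $m^2$ are known for Ginibre matrices (Ben Arous & Zeitouni, 1998); see arXiv:2612.26139 for the half-plane event. Our matrices have no explicit eigenvalue density. We instead combine a Krylov argument, in the spirit of Trotter (1984), with Gaussian conditioning (Bolthausen, 2014). Our Jacobian moments follow the free-probability approach of Pennington et al. (2017). Our description of the global minima uses the bent hyperplanes of Rolnick & Kording (2020) and Phuong & Lampert (2020).

## 3. Basic Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\odot$ for the entrywise product. Row $j$ and column $j$ of $X$ are $X[j,:]$ and $X[:,j]$. For an $m\times m$ matrix, put
$$\tau(X)=\tfrac1m\operatorname{Tr}X,\qquad \|X\|_p=\tau\big((X^\top X)^{p/2}\big)^{1/p}.$$
The coordinate projection onto an index set $I$ is $E_I$. Eigenvalues are counted with multiplicity. Unless stated otherwise, limits are taken as $m\to\infty$ with all other parameters fixed.

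## 4. Approximate Feedback: A Closer Look

Let $\phi(z)=\max(z,\alpha z)$ with $0\le\alpha<1$, and set $\phi'(0)=\alpha$. The parameters $\theta$ are $W_1\in\mathbb R^{m\times 2m}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$. The network computes
$$a_0=x,\qquad h_l=W_la_{l-1},\qquad a_l=\phi(h_l),\qquad f_\theta(x)=h_L .$$
The teacher $\theta^*$ has $W_1^*=[\,I\ \ 0\,]$, and its other weights are independent $\mathcal N(0,1/m)$. The loss is $\frac12\mathbb E|f_\theta(x)-f_{\theta^*}(x)|^2$ with $x\sim\mathcal N(0,I_{2m})$. Given feedback matrices $B_2,\dots,B_L$, the learning flow is
$$\delta_L=f_\theta-f_{\theta^*},\qquad \delta_l=\phi'(h_l)\odot B_{l+1}^\top\delta_{l+1},\qquad \dot W_l=-\mathbb E[\delta_la_{l-1}^\top].$$
A solution is a locally absolutely continuous curve on $[0,\infty)$ that satisfies these equations at almost every time.

Fix $0<\varepsilon\le\frac12$. Let the gains $M_l$ have independent entries, uniform on $[1-\varepsilon,1+\varepsilon]$ and independent of the teacher. Put $\sigma^2=1+\varepsilon^2/3$. We consider three rules.

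| Rule | $B_l$ | $\kappa$ | $\rho$ |
|---|---|---|---|
| mirror | $M_l\odot W_l(t)$ | $1/2$ | $1/\sigma$ |
| sign | $M_l\odot\operatorname{sign}(W_l(t))/\sqrt m$ | $1$ | $\sqrt{2/\pi}/\sigma$ |
| frozen | $M_l\odot W_l^*$ | $1$ | $1/\sigma$ |

Here $\rho$ is the correlation between a forward weight and its feedback weight at the teacher. Under the mirror rule, the cosine between $W_l$ and $B_l$ is at least $\sqrt{1-\varepsilon^2}$ at all times.

The constant $\kappa$ enters the conservation law. As in Robertson & Koyejo (2023; 2024), the identity $z\phi'(z)=\phi(z)$ gives
$$\langle\dot W_l[j,:],W_l[j,:]\rangle=\langle\dot W_{l+1}[:,j],B_{l+1}[:,j]\rangle .$$
Hence every hidden neuron conserves
$$c_{l,j}(\theta)=\tfrac12|W_l[j,:]|^2-\kappa\,\langle W_{l+1}[:,j],B_{l+1}[:,j]\rangle. \tag{1}$$
We call $\theta$ *compatible* if $c(\theta)=c(\theta(0))$. The flow can reach or approach only compatible points.

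A *cold start* has independent centered Gaussian weights, with variance $1/(2m)$ in the first layer and $1/m$ elsewhere, independent of the teacher and the gains. A *warm start* is $\theta^*$ plus $m^{-k}$ times a cold start, for any fixed $k>0$.

A *rescaling* of the teacher has weights $S_lW_l^*S_{l-1}^{-1}$, where the $S_l$ are positive diagonal matrices and $S_0,S_L$ are identities. A *relabeling* permutes the neurons within hidden layers. A *copy* combines the two. Every copy has zero loss.

Let $V$ be the last $m$ columns of $W_1$. With gates $D_l(x)=\operatorname{diag}\phi'(h_l)$, define
$$P=W_LD_{L-1}\cdots W_2D_1,\qquad Q=B_LD_{L-1}\cdots B_2D_1,\qquad J(\theta)=\mathbb E[Q^\top P].$$
Near a copy $\theta^\circ$, the flow obeys $\dot V=-J(\theta^\circ)V$ to first order (Lemma A.1). Under backpropagation $Q=P$, so $J$ is positive semidefinite.

**Definition 4.1.** A copy $\theta^\circ$ is *$\gamma$-repelling* if:

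1. $J(\theta^\circ)$ has at least $\gamma m$ eigenvalues with negative real part.
2. $\theta^\circ$ has a neighborhood such that any solution that is inside it with $V$ invertible later leaves it.

The first condition gives at least $\gamma m^2$ unstable directions. The second covers almost every point of the neighborhood.

## 5. Theoretical Analysis

Our main result concerns the two rules whose feedback follows the forward weights.

**Theorem 5.1.** *There is an absolute constant $A$ with the following property. Fix $\alpha\in(0,1)$, $\varepsilon\in(0,\frac12]$ and $L\ge3$ such that*
$$\rho^L\le\gamma:=(\varepsilon/L)^A. \tag{2}$$
*In the model of Section 4, use the mirror rule or the sign rule, from a cold or warm start. With probability tending to one as $m\to\infty$:*

*(a) Every compatible global minimum is a $\gamma$-repelling copy. Every relabeling of the teacher is also $\gamma$-repelling.*

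*(b) The loss does not tend to zero along any solution from $\theta(0)$ that stays bounded and keeps $\operatorname{rank}W_1=m$.*

*For $\alpha=0$, part (a) holds with "copy" in place of "global minimum".*

For an absolute constant $A'$, condition (2) holds for the mirror rule when $L\ge A'\varepsilon^{-2}\log(1/\varepsilon)$. It holds for the sign rule when $L\ge A'\log(1/\varepsilon)$.

*Proof Sketch.* Relative to the typical size of $J$, its mean eigenvalue is only $\rho^L$, up to polynomial factors in $L$. Also $\tau(J^2)\ge-o(1)$. If such a matrix has no unstable eigenvalue, most of its eigenvalues must be very small. Theorem 5.3 makes this unlikely enough for a union bound over all $(m!)^{L-1}$ relabelings.

A union bound cannot cover the continuum of rescalings. The conservation law (1) handles these: it bounds the compatible scales and makes them inherit the randomness of the initialization. Finally, almost every leaky ReLU teacher has no exact representation in this architecture other than its copies. □

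The same mechanism applies to FA with fixed feedback.

**Theorem 5.2.** *Fix $\alpha\in[0,1)$, $\varepsilon\in(0,\frac12]$ and $L\ge3$ satisfying (2). In the model of Section 4, use the frozen rule from a warm start. With probability tending to one, every hidden neuron satisfies*
$$\langle W_{l+1}(t)[:,j],B_{l+1}[:,j]\rangle\ge\tfrac14\quad\text{for all }t\ge0,$$
*while the teacher and all of its compatible rescalings are $\gamma$-repelling.*

*Proof Sketch.* The inequality follows from (1). At the teacher, the frozen and mirror rules have the same matrix $J$. □

Both theorems rest on the following estimate, which allows arbitrary means.

**Theorem 5.3.** *Let $m\ge100$, and let $n\ge10\log m$ be an integer. Let $X$ be a real $m\times m$ matrix with independent Gaussian rows, whose covariances are $\Sigma_1,\dots,\Sigma_m$. Suppose that every principal submatrix of every $\Sigma_j$ of size at least $m/4$ has at least $n$ eigenvalues that are at least $1/n$. Then, with probability at least $1-e^{-n^2/50}$, the eigenvalues $\lambda_i$ of $X$ satisfy*
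$$\sum_i|\operatorname{Re}\lambda_i|\ \ge\ \frac{tn}{6000}+\frac t2\operatorname{Tr}X^2-2t^2\sum_i|\lambda_i|^3\qquad\text{for all }0<t\le16. \tag{3}$$

*Proof Sketch.* If (3) fails, the coefficients of $\det(I+tX)$ obey a geometrically decreasing bound. These coefficients are affine in a single row. We bound their conditional variances from below by revealing the other rows through successive matrix-vector products. □

## 6. Discussion of Results

The instability is not caused by the overall size of the backward signal. Multiplying each $B_l$ by a positive constant multiplies $J$ by a positive constant, which preserves the signs of the real parts of its eigenvalues. Nor is it caused by a poor initialization, since warm starts are polynomially close to an exact solution.

The results have limits. They concern the population flow, $m$ outputs, and a student of exactly the teacher's width. They do not conflict with kernel-regime convergence on a fixed data set with few outputs. They are asymptotic in $m$, and we have not optimized $A$.

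We prove no positive lower bound on the loss. Theorem 5.1(b) leaves open solutions that are unbounded or lose rank in finite time, and Theorem 5.2 does not cover relabelings. We also do not show that errors below $\sqrt{\log L/L}$ are harmless.

## 7. Conclusion

In a deep teacher-student model with many outputs, arbitrarily good layer-wise alignment is consistent with the instability of every compatible global minimum. The conservation law that protects alignment also restricts the solutions available to the flow, and this lets us rule them all out. Two questions remain: whether the tolerance $\sqrt{\log L/L}$ is sharp, and how much extra width would restore stability.

## References

Akrout, M., Wilson, C., Humphreys, P., Lillicrap, T., and Tweed, D. Deep learning without weight transport. *NeurIPS*, 2019.

Anderson, G., Guionnet, A., and Zeitouni, O. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

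Baldi, P., Sadowski, P., and Lu, Z. Learning in the machine: Random backpropagation and the deep learning channel. *Artificial Intelligence*, 260, 2018.

Ben Arous, G. and Zeitouni, O. Large deviations from the circular law. *ESAIM: Probability and Statistics*, 2, 1998.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

Boeshertz, G., Pascanu, R., and Clopath, C. Overcoming rank collapse in feedback alignment. arXiv:2606.11123, 2026.

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325, 2014.

Boopathy, A. and Fiete, I. How to train your wide neural network without backprop: An input-weight alignment perspective. *ICML*, 2022.

Bordelon, B. and Pehlevan, C. The influence of learning rule on representation dynamics in wide neural networks. arXiv:2210.02157, 2022.

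Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.

Chu, D. and Bacho, F. Random feedback alignment algorithms to train neural networks: Why do they align? arXiv:2306.02325, 2023.

Du, S., Hu, W., and Lee, J. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Garg, S. and Vempala, S. How and when random feedback works: A case study of low-rank matrix factorization. *AISTATS*, 2022.

Girotti, M., Mitliagkas, I., and Gidel, G. Convergence analysis and implicit regularization of feedback alignment for deep linear networks. arXiv:2110.10815, 2021.

Liao, Q., Leibo, J., and Poggio, T. How important is weight symmetry in backpropagation? *AAAI*, 2016.

Lillicrap, T., Cownden, D., Tweed, D., and Akerman, C. Random synaptic feedback weights support error backpropagation for deep learning. *Nature Communications*, 7, 2016.

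Ostrowski, A. and Schneider, H. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 4, 1962.

Pennington, J., Schoenholz, S., and Ganguli, S. Resurrecting the sigmoid in deep learning through dynamical isometry: Theory and practice. *NeurIPS*, 2017.

Phuong, M. and Lampert, C. Functional vs. parametric equivalence of ReLU networks. *ICLR*, 2020.

Refinetti, M., d'Ascoli, S., Ohana, R., and Goldt, S. Align, then memorise: The dynamics of learning with feedback alignment. *ICML*, 2021.

Robertson, Z. and Koyejo, O. Layer-wise feedback alignment is conserved in deep neural networks. *ICML Workshop on Localized Learning*, 2023.

Robertson, Z. and Koyejo, O. Implicit regularization in feedback alignment learning mechanisms for neural networks. *ICML*, 2024.

Rolnick, D. and Kording, K. Reverse-engineering deep ReLU networks. *ICML*, 2020.

Song, G., Xu, R., and Lafferty, J. Convergence and alignment of gradient descent with random backpropagation weights. *NeurIPS*, 2021.

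Trotter, H. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Advances in Mathematics*, 54, 1984.

*What is the probability that all eigenvalues of a Ginibre matrix lie in a half-plane, and how are they distributed?* arXiv:2612.26139, 2026.

Xiao, W., Chen, H., Liao, Q., and Poggio, T. Biologically-plausible learning algorithms can scale to large datasets. *ICLR*, 2019.

Yin, Y., Bai, Z., and Krishnaiah, P. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78, 1988.

## A. Omitted Proofs

### A.1. Proof of Theorem 5.1

The five lemmas below apply to all three rules. We use Theorem 5.3, which is proved independently in Section A.3.

#### From eigenvalues to repulsion

**Lemma A.1.** *Fix $m$. Let $F(\theta)$ be the right side of the equation for $\dot W_1$. Let $\zeta$ range over unit vectors supported on the last $m$ input coordinates. Almost surely:*

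*(i) On any compact set of parameters on which $W_1$ has rank $m$, we have $|F(\theta)\zeta|\le C|W_1\zeta|$ for some $C$.*

*(ii) As $\theta$ tends to a copy $\theta^\circ$, we have $F(\theta)\zeta=-J(\theta^\circ)W_1\zeta+o(|W_1\zeta|)$ uniformly in $\zeta$.*

*(iii) For $\gamma>0$, the first condition of Definition 4.1 implies the second.*

*Proof.* Write $x=x'+\xi\zeta$ with $x'\perp\zeta$, and put $v=W_1\zeta$ and $z=W_1x'$. Claim (i) is immediate when $|v|$ is bounded below, so assume $|v|$ is small. The covariance $W_1W_1^\top-vv^\top$ of $z$ is then uniformly positive definite.

Regard $P$, $Q$ and the network output $g$ as functions of $h_1=z+\xi v$. The target $y$ depends only on $x'$. Since $\xi$ is centered and independent of $x'$,
$$-F(\theta)\zeta=\mathbb E\,\xi\,Q(z+\xi v)^\top[g(z+\xi v)-g(z)]+\mathbb E\,\xi\,[Q(z+\xi v)-Q(z)]^\top[g(z)-y].$$

The gates are locally constant off a bounded number of hyperplanes through the origin. Let $\mathcal A$ be the event that the segment from $z$ to $z+\xi v$ meets one of them. On $\mathcal A$, the point $z$ is within $|\xi||v|$ of such a hyperplane. Therefore $\mathbb E[1_{\mathcal A}|x|^2]=O(|v|)$.

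Off $\mathcal A$, the first integrand equals $\xi^2Q(z)^\top P(z)v$ and the second vanishes. On $\mathcal A$, they are $O(|x|^2|v|)$ and $O(|x|^2)$ respectively. This proves (i).

Near $\theta^\circ$ we also have $|g(z)-y|=O(|\theta-\theta^\circ||x|)$, so
$$-F(\theta)\zeta=\mathbb E[Q(z)^\top P(z)]\,v+O(|v|\,|\theta-\theta^\circ|).$$
For almost every teacher and input, all pre-activations at $\theta^\circ$ are nonzero, with one exception. When $\alpha=0$, a whole layer may be strictly inactive, and then $P=Q=0$ nearby. Dominated convergence now gives (ii).

For (iii), choose $\nu>0$ so that $T=-J(\theta^\circ)-\nu I$ has an eigenvalue with positive real part and none on the imaginary axis. The inertia theorem (Ostrowski & Schneider, 1962) gives a symmetric $G$ with a positive eigenvalue and $T^\top G+GT\succ0$. By (ii), in a bounded neighborhood of $\theta^\circ$, every $v(t)=W_1(t)\zeta$ satisfies
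$$\tfrac{d}{dt}\,v^\top Gv\ge2\nu\,v^\top Gv.$$
If $V$ is invertible, some $\zeta$ makes $v^\top Gv$ positive. This quantity then grows exponentially until the solution leaves the neighborhood. □

#### The global minima

**Lemma A.2.** *If $\alpha\in(0,1)$ and $m\ge3$, then almost surely every global minimum is a copy.*

*Proof.* The activation is a bijection, so the teacher maps onto $\mathbb R^m$. A student with the same function must have $W_2,\dots,W_L$ invertible and $W_1$ of rank $m$. Its upper layers are then injective, which forces $V=0$. We may thus work with $\theta\in GL_m^L$ and inputs in $\mathbb R^m$.

For a gate pattern $(D_l)$, the *normal* of hidden neuron $(l,j)$ is row $j$ of $W_lD_{l-1}\cdots D_1W_1$. Call $\theta$ *generic* if the following hold for every pattern, both for $\theta$ and for each network obtained by deleting initial layers:

- The normals of any three distinct neurons are linearly independent.
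- No entry of $W_lD_{l-1}\cdots D_2W_2$ vanishes, for $l\ge2$.

For a fixed pattern, the partial products can be arbitrary invertible matrices. Hence the nongeneric parameters form a proper algebraic subset. This subset is invariant under rescaling and relabeling.

*Step 1: two generic networks with the same function $f$ are copies of each other.* Let $Z_u$ be the zero set of the pre-activation of neuron $u$, and use primes for the second network. Each $Z_u$ is the preimage of a hyperplane under a piecewise linear homeomorphism. The points where three pre-activations of one network vanish lie in a finite union of subspaces of codimension three. Let $\mathcal K$ be the union of these subspaces for both networks. Then $Z_u\setminus\mathcal K$ is connected and dense in $Z_u$.

Where exactly one pre-activation vanishes, $|\det Df|$ is larger by the factor $1/\alpha$ on its positive side. So $\bigcup_uZ_u$ is exactly the set where $f$ is not locally affine, and it equals $\bigcup_uZ'_u$.

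Suppose exactly two pre-activations $h_u,h_w$ vanish at a point, with $u$ in a layer no later than that of $w$. Locally $h_u$ is linear, and $h_w=\ell+b\phi(h_u)$ for a constant $b$ and a linear form $\ell$ independent of $h_u$. After a piecewise linear change of coordinates, $Z_u$ and $Z_w$ are two crossing hyperplanes. Two of the four half-sheets belong to the same neuron exactly when they bound no common quadrant. This pairing depends only on $f$.

Consequently, near each point of $Z_u\setminus\mathcal K$, the set $Z_u$ agrees with exactly one $Z'_w$. By connectedness, $w$ does not depend on the point. Taking closures and exchanging the two networks shows that the families $\{Z_u\}$ and $\{Z'_u\}$ coincide.

The set $Z_w$ is a hyperplane exactly when $w$ is in the first layer. Indeed, if a later $Z_w$ were a hyperplane, it would meet a first-layer hyperplane outside $\mathcal K$. Genericity gives $b\ne0$ there, so $Z_w$ would bend.

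The two first layers therefore agree up to order and nonzero factors. The jump of $|\det Df|$ shows that the factors are positive. Relabel and rescale to make the first layers equal, cancel the bijection $x\mapsto\phi(W_1x)$, and induct on $L$.

*Step 2: almost no generic network has a nongeneric representation.* Consider the pairs $(\theta,\theta')$ with $f_\theta=f_{\theta'}$, where $\theta$ is generic and $\theta'$ is not. They form a semialgebraic set, so we may count dimensions by fibers (Bochnak et al., 1998). The rescalings act freely and have dimension $d=(L-1)m$.

By Step 1, the fiber over each $\theta'$ has dimension at most $d$. The set of pairs thus has dimension at most $Lm^2-1+d$. Each nonempty fiber over $\theta$ has dimension at least $d$. The projection to $\theta$ therefore has dimension at most $Lm^2-1$ and is null.

Having only copies as representations is invariant under linear changes of the input. By Fubini's theorem, this property holds for $W_1=I$ and almost every $(W_2,\dots,W_L)$. □

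#### A typical teacher

Let $\psi(W)=\operatorname{sign}(W)/\sqrt m$ for the sign rule and $\psi(W)=W$ otherwise. Put $N_l=W_l^*\odot\psi(W_l^*)$, which has nonnegative entries. Define
$$\mu=\frac{1+\alpha^2}2,\qquad \beta=\frac{(1-\alpha)^2}{2\pi\mu},\qquad p_l=\mu(1-\beta\vartheta_l),$$
where $\vartheta_1=\pi/2$ and
$$\cos\vartheta_{l+1}=\cos\vartheta_l+\beta(\sin\vartheta_l-\vartheta_l\cos\vartheta_l).$$

Let $\mathcal T$ be the event that the teacher has the following properties, with $l\ge2$ in the first three.

1. All entries of $\sqrt mW_l^*$ have modulus at most $\log m$. At most $m^{9/5}$ have modulus at most $m^{-1/5}$. At least $0.9m$ in each column have modulus at least $0.1$.
2. $\|W_l^*\|\le3$, $\|\psi(W_l^*)\|\le3$ and $\|N_l-\mathbb EN_l\|\le4/\sqrt m$.
3. The squared row norms of $W_l^*$ and the column sums of $N_l$ lie in $[\frac34,\frac43]$.
4. For independent inputs $x,x'$, outside a set of probability $o(1)$, every hidden layer satisfies $\tau(D_l(x)^2)=\mu+o(1)$ and $\tau(D_l(x)D_l(x'))=p_l+o(1)$.

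With a suitable deterministic $o(1)$, we have $\Pr(\mathcal T)\to1$. Properties 1 and 3 follow from scalar concentration. Property 2 holds because an $m\times m$ matrix of i.i.d. centered entries with unit variance and finite fourth moment has norm $(2+o(1))\sqrt m$ (Yin et al., 1988).

Property 4 follows from the law of large numbers, applied layer by layer, and Markov's inequality. The pre-activations in layer $l$ have limiting correlation $\cos\vartheta_l$, and the formulas above are the arc-cosine identities of Cho & Saul (2009) for $\phi$.

On $[0,\pi/2]$ we have $\sin\vartheta-\vartheta\cos\vartheta\ge\vartheta^3/5$. Also $\cos\vartheta_{l+1}-\cos\vartheta_l\le\vartheta_l(\vartheta_l-\vartheta_{l+1})$. Hence $y_l=\beta\vartheta_l\le\frac12$ satisfies $y_{l+1}\le y_l-y_l^2/5$, which gives $y_l\le5/l$. Uniformly in $\alpha$,
$$p_l\ge\tfrac14,\qquad \prod_{l<L}(p_l/\mu)\ge(eL)^{-10}. \tag{4}$$

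#### The conservation law bounds the scales

Write $J^*=J(\theta^*)$. At a rescaling, the factors $S_2,\dots,S_{L-1}$ cancel. Thus $J=S_1^{-1}J^*S_1^{-1}$ for the mirror rule, and $J=J^*S_1^{-1}$ for the other two. In every case $J$ is similar to $J^*S_1^{-1/\kappa}$.

By scalar concentration, with probability tending to one, all $c_{l,j}(\theta(0))$ are within $o(1)$ of a common value $c_0$. This value is $0$ for the mirror rule and $\frac12-\sqrt{2/\pi}$ for the sign rule. It is $-\frac12$ for the frozen rule with a warm start.

Given a constant $\Lambda'$, call a positive diagonal matrix *admissible* if its entries are at most $\Lambda'$ and all but $\sqrt m$ of them lie in $[1,4]$.

**Lemma A.3.** *There are $\Lambda,\Lambda'$ depending only on $L$ such that the following holds on $\mathcal T$, for large $m$ and any gains in $[\frac12,\frac32]$. If a rescaling has $\max|c_{l,j}-c_0|=o(1)$, then all its scales $s_{l,j}$ lie in $[1/\Lambda,\Lambda]$, and a positive multiple of $S_1^{-1/\kappa}$ is admissible.*

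*Proof.* Put $X_{l,j}=\sum_iW_l^*[j,i]^2/s_{l-1,i}^2$. For the mirror rule, (1) reads
$$2c_{l,j}=s_{l,j}^2X_{l,j}-s_{l,j}^{-2}\sum_ks_{l+1,k}^2\,(M_{l+1}\odot N_{l+1})[k,j].$$
Let $u_l$ and $v_l$ be the maximum and minimum of $s_{l,j}^2$ over $j$. Put $r_l=u_l/u_{l-1}$ and $r_l'=v_l/v_{l-1}$. Each sequence of ratios has product one. Evaluating the equation at a maximizing neuron and at a minimizing neuron gives
$$r_l\le3r_{l+1}+o(1),\qquad r'_{l+1}\le4r'_l+o(1).$$
If $u_l>1$, then $r_i>1$ for some $i\le l$. All later ratios are then at least $4^{-L}$, so $u_l=1/\prod_{k>l}r_k\le4^{L^2}$. If $v_l<1$, then $r'_i>1$ for some $i>l$. All earlier ratios are then at least $5^{-L}$, so $v_l\ge5^{-L^2}$.

For the other two rules, $-c_{l,j}\in[\frac14,1]$ and
$$\tfrac12s_{l,j}^2X_{l,j}-c_{l,j}=s_{l,j}^{-1}\sum_ks_{l+1,k}\,(M_{l+1}\odot N_{l+1})[k,j].$$
Now define $u_l,v_l,r_l,r'_l$ from $s_{l,j}$ in place of its square. A maximizing neuron gives $r_{l+1}\ge\frac18$, so $u_l\le8^L$. A minimizing neuron gives $r'_{l+1}\le2(r_l')^2+3$. Since $r'_1\le u_1$, all $r'_l$ are bounded above. Hence $v_l=1/\prod_{k>l}r'_k$ is bounded below.

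In the first layer the equations become
$$s_{1,j}^4-2c_{1,j}s_{1,j}^2=Y_j\quad\text{(mirror)},\qquad \tfrac12s_{1,j}^3-c_{1,j}s_{1,j}=Y_j\quad\text{(otherwise)}.$$
Here $Y_j=\sum_kw_k(M_2\odot N_2)[k,j]$, and the numbers $w_k=s_{2,k}^{1/\kappa}$ are bounded above and below.

The vector $(\mathbb EN_2)^\top w$ has a constant entry $\bar Y$, which is bounded below. By property 2, it differs from $N_2^\top w$ by a vector of norm $O(1)$. Thus $Y_j\in[0.45\bar Y,1.65\bar Y]$ for all but $O(1)$ indices. On those indices, the first-layer equations show that $s_{1,j}^{1/\kappa}$ varies by a factor less than $4$. We may take $\Lambda'=4\Lambda^4$. □

#### Traces, uniformly over the gates

In the next two lemmas, $W_l=W_l^*$ and $B_l=M_l\odot\psi(W_l^*)$. Fix a deterministic admissible $\Delta$. A *word* is a product of the following letters:

- the matrices $W_l,B_l$ with $l\ge2$, and their transposes;
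- the matrix $\Delta$;
- diagonal matrices with entries in $\{0,\alpha,1\}$.

The *Wick value* $w(X)$ of a word is a sum over the noncrossing pairings that match each random letter with a letter of the same layer and opposite transposition. A pair contributes $1$, $\rho\sigma$ or $\sigma^2$, according as it is of type $WW$, $WB$ or $BB$. Each face of the pairing contributes $\tau$ of the product of its diagonal letters. Every term is nonnegative.

**Lemma A.4.** *Fix $\eta>0$ and a bound on word length. For large $m$, uniformly in $\Delta$, the probability that $\mathcal T$ holds and some word has $|\tau(X)-w(X)|>\eta$ is at most $e^{-m\log^3m}$.*

*Proof.* First fix the diagonal letters. The pairs $\sqrt m(W_l[i,j],B_l[i,j])$ are independent and centered, with all moments bounded. In the expansion of the trace, the leading index patterns traverse each edge of a tree once in each direction. These patterns are the pairings above. The usual moment count (Anderson et al., 2010, §§2.1 and 5.4) gives
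$$\mathbb E\tau(X)=w(X)+O(1/m),\qquad \operatorname{Var}\tau(X)=O(1/m),$$
uniformly over bounded diagonal letters.

Represent each gain as $1+\varepsilon(2\Phi(g)-1)$, where $g$ is standard Gaussian and $\Phi$ is its distribution function. Together with the entries of $\sqrt mW_l$, these variables form a standard Gaussian vector. Let $\Omega$ be the event that $\mathcal T$ holds and all $\|B_l\|\le\log^3m$.

Given a teacher in $\mathcal T$, the matrix $B_l-\psi(W_l)$ has independent centered entries bounded by $(\log m)/\sqrt m$. Hoeffding's inequality and a net of the sphere give $\Pr(\mathcal T\setminus\Omega)\le e^{-cm\log^4m}$ for some $c>0$.

The subset of $\Omega$ on which $|\tau(X)-w(X)|\le\eta/2$ has probability at least $\frac12$. By Gaussian isoperimetry, its neighborhood of radius $m^{3/5}$ has probability at least $1-e^{-m^{6/5}/2}$.

Consider two points of $\Omega$ within this distance. By property 1, their matrices $W_l$ disagree in sign in at most $m^{9/5}+m^{8/5}$ entries. Their letters therefore differ by $O(m^{-1/10})$ in the norm $\|\cdot\|_2$. Their values of $\tau(X)$ differ by at most $(\log m)^{O(1)}m^{-1/10}<\eta/2$. A union bound over the $e^{O(m)}$ words finishes the proof. □

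Because the lemma covers all gate patterns at once, it applies to the gates $D_l(x)$ even though they depend on the teacher.

#### The spectrum at one copy

**Lemma A.5.** *Assume (2), with $A$ a sufficiently large absolute constant. For large $m$ and each deterministic admissible $\Delta$, the probability that $\mathcal T$ holds and $J^*\Delta$ has fewer than $\gamma m$ eigenvalues with negative real part is at most $e^{-m\log^2m}$.*

*Proof.* Put $\tilde Q=B_LD_{L-1}\cdots B_3D_2$, so that $Q=\tilde QB_2D_1$. Define
$$X=(\sigma\mu)^{-L}J^*\Delta,\qquad H_j=(\sigma\mu)^{-L}\,\mathbb E_x\big[D_1[j,j]\,\tilde Q^\top P\big]\Delta .$$
Row $j$ of $X$ is $B_2[:,j]^\top H_j$, and $H_j$ does not depend on $M_2$.

*Step 1: moment estimates.* We claim that for $\omega=L^{-C}$, with $C$ a large absolute constant, the following hold on $\mathcal T$ outside the exceptional event of Lemma A.4:
$$\tau(X)\le\rho^L/\omega,\qquad \tau(X^2)\ge-o(1),\qquad \|X\|_4\le1/\omega,\qquad \|H_j\|_4\le1/\omega, \tag{5}$$
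$$\|E_KH_jE_I\|_2^2\ge2\omega^2\qquad\text{for all }j,\ |K|\ge0.9m,\ |I|\ge m/4. \tag{6}$$
Wick values are bounded independently of $m$, so the exceptional inputs in property 4 contribute $o(1)$ throughout.

The word $Q^\top P\Delta$ has one pairing. For typical inputs its value is at most $4(\rho\sigma)^{L-1}\mu^{L-2}+o(1)$, which gives the first bound in (5). The second holds because $\tau(X^2)$ is an average of traces of words, and Wick values are nonnegative.

For the norm bounds, let $Y$ be $P\Delta$, $Q$ or $\tilde Q$. In $(Y^\top Y)^4$, the eight letters of each layer carry a noncrossing pairing, which corresponds to a noncrossing partition of four points. As in the Fuss–Catalan count, these partitions are monotone from layer to layer. They therefore change at most three times, and there are $O(L^3)$ terms.

A gate layer between two equal pairings contributes $\tau(D_l^2)^4$. The boundedly many other gate layers contribute absolute constants. So for typical inputs and an absolute $C_1$,
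$$\|P\Delta\|_8\le C_1L\mu^{L/2},\qquad \|Q\|_8,\ \|\tilde Q\|_8\le C_1L\sigma^L\mu^{L/2}.$$
The inequalities of Hölder and Minkowski give the rest of (5).

For (6), let primes denote evaluation at an independent input. Then
$$(\sigma\mu)^{2L}\|E_KH_jE_I\|_2^2=\mathbb E_{x,x'}\Big[D_1[j,j]D_1'[j,j]\ \tau\big(E_I\Delta P^\top\tilde QE_K\tilde Q'^\top P'\Delta\big)\Big].$$
Keep only the pairing that matches $\tilde Q$ with $\tilde Q'$ and $P$ with $P'$. Its value is
$$\sigma^{2(L-2)}\ \tau(E_KD_2D_2')\,\tau(D_2D_2')\prod_{l=3}^{L-1}\tau(D_lD_l')^2\ \cdot\ \tau(E_I\Delta^2D_1D_1').$$
For typical inputs, $\tau(E_KD_2D_2')\ge p_2-0.1-o(1)\ge0.1$. The first-layer gates are independent and equal one with probability $\frac12$, so
$$\mathbb E\big[D_1[j,j]D_1'[j,j]\,\tau(E_I\Delta^2D_1D_1')\big]\ge\tfrac1{64}-o(1).$$
Property 4 and (4) now give (6).

*Step 2: Gaussian rows.* Let $f$ be the fraction of singular values of $E_KH_jE_I$ that exceed $\omega$. By (5), (6) and Cauchy–Schwarz, $2\omega^2\le\omega^2+\sqrt f\,\omega^{-2}$. There are thus at least $n=\lceil\omega^8m\rceil$ such singular values. Condition on a teacher in $\mathcal T$ and on gains $M_3,\dots,M_L$ for which this conclusion holds for all $j,K,I$. The matrix $M_2$ keeps its original law.

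Put $a=\omega^{16}/200$. Temporarily replace the entries of $M_2$ by independent variables $1+\varepsilon(U+a^2g)$, with $U$ uniform on $[-1-a,1+a]$ and $g$ standard Gaussian. On $[-1,1]$, the density of $U+a^2g$ is at least
$$\frac{\Pr(|g|\le1/a)}{2(1+a)}\ge\frac{1-a}2 .$$
The probability of any event under the original law is therefore at most $(1-a)^{-m^2}$ times its probability under the new law.

Given the variables $U$, the rows of $X$ are independent Gaussians with covariances
$$\Sigma_j=\varepsilon^2a^4H_j^\top\operatorname{diag}(W_2[:,j])^2H_j\ \succeq\ \frac{\varepsilon^2a^4}{100m}H_j^\top E_{K_j}H_j,$$
where $|K_j|\ge0.9m$ by property 1. Hence $X/R$ satisfies the hypothesis of Theorem 5.3, with $R=\varepsilon a^2\omega^5/10$. Under the original law, (3) fails for $X/R$ with probability at most
$$(1-a)^{-m^2}e^{-n^2/50}\le e^{-\omega^{16}m^2/100}.$$

*Step 3: counting eigenvalues.* Let $\lambda_i$ be the eigenvalues of $X$. Weyl's inequality and (5) give $\frac1m\sum|\lambda_i|^p\le\omega^{-p}$ for $p=2,3$. Apply (3) to $X/R$ with $t=\omega^{11}R^3/24000$:
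$$\frac1m\sum_i|\operatorname{Re}\lambda_i|\ge\frac{Rt\omega^8}{12000}-o(1)\ge5b,\qquad b:=\frac{Rt\omega^8}{72000}.$$
Both $b$ and $\omega$ are at least absolute powers of $\varepsilon/L$. Choose $A$ so that $\gamma\le b^2\omega^2$. Then (2) and (5) give $\tau(X)\le b$.

The negative parts of the numbers $\operatorname{Re}\lambda_i$ therefore have mean at least $2b$. If $f'$ is the fraction of eigenvalues with $\operatorname{Re}\lambda_i<-b$, Cauchy–Schwarz gives $2b\le b+\sqrt{f'}/\omega$. Hence $f'\ge b^2\omega^2\ge\gamma$. Adding the two exceptional probabilities proves the lemma. □

#### Completing the proof

Call a copy *bad* if its matrix $J$ has fewer than $\gamma m$ eigenvalues with negative real part. Under the mirror and sign rules, undoing a relabeling $\pi$ permutes the rows and columns of the gains. This preserves their law. Lemma A.5 with $\Delta=I$ and a union bound show that, with probability tending to one, no relabeling is bad.

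Next, given the teacher and the gains, $c(\theta(0))$ has density at most $m^{O(m)}$ on $\mathbb R^d$, where $d=(L-1)m$. To see this, reveal the initial layers from the top down. Given the higher layers, each $c_{l,j}$ is a constant plus half the squared norm of an independent isotropic Gaussian row. If that row has entry variance $v$, polar coordinates in two of its entries bound the density by $1/v=m^{O(1)}$.

Let $\mathcal S\subset[1/\Lambda,\Lambda]^d$ be the deterministic set of scale vectors that satisfy the conclusion of Lemma A.3. Let $\Psi_\pi(s)$ be the vector of conserved quantities of the copy $(\pi,s)$. On $\mathcal T$, the map $\Psi_\pi$ is $m^{O(1)}$-Lipschitz on the box, so it expands volume by at most $m^{O(m)}$. By Fubini's theorem and Lemma A.5,
$$\begin{aligned}
&\Pr\big(\mathcal T,\ \text{some compatible copy with }s\in\mathcal S\text{ is bad}\big)\\
&\qquad\le m^{O(m)}\sum_\pi\int_{\mathcal S}\Pr\big(\mathcal T,\ (\pi,s)\text{ is bad}\big)\,ds\ \le\ m^{O(m)}e^{-m\log^2m}\ \longrightarrow\ 0.
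\end{aligned} \tag{7}$$
By Lemma A.3, with probability tending to one every compatible copy has $s\in\mathcal S$. Lemma A.1(iii) now proves (a) for copies, for every $\alpha\in[0,1)$. When $\alpha>0$, Lemma A.2 extends it to all compatible global minima.

For (b), Sard's theorem shows that $c(\theta(0))$ is almost surely a regular value of every $\Psi_\pi$. The compatible global minima then form a countable set. Suppose the loss tends to zero along a bounded solution. Its limit set is a nonempty connected subset of this countable set, so the solution converges to one compatible minimum.

If $W_1$ keeps rank $m$, Lemma A.1(i) and Grönwall's inequality show that $\ker V(t)$ is constant. Since $V(0)$ is almost surely invertible, so is $V(t)$ for all $t$. Convergence to a repelling copy is then impossible. □

### A.2. Proof of Theorem 5.2

For a warm start, all $c_{l,j}$ equal $-\frac12+o(1)$ with probability tending to one. By (1),
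$$\langle W_{l+1}(t)[:,j],B_{l+1}[:,j]\rangle=\tfrac12|W_l(t)[j,:]|^2-c_{l,j}\ge\tfrac14 .$$
Lemma A.5 with $\Delta=I$ applies to the teacher. Lemma A.3 and the estimate (7), restricted to the identity relabeling, apply to its compatible rescalings. Lemma A.1(iii) shows that all of these are $\gamma$-repelling. □

### A.3. Proof of Theorem 5.3

Write $\det(I+tX)=\sum_p\chi_pt^p$. Let $q$ be the largest even integer at most $n/4$. Since $n\ge40$, we have $q\ge n/5$.

*Step 1: failure of (3) forces small coefficients.* Put
$$\lambda_i^+=|\operatorname{Re}\lambda_i|+\mathrm i\operatorname{Im}\lambda_i,\qquad G(t)=\prod_i(1+t\lambda_i^+).$$
Grouping conjugate pairs expresses $G$ as a product of factors $1+bt+b't^2$ with $b,b'\ge0$. Its coefficients dominate the numbers $|\chi_p|$. Bernoulli's inequality, applied to each factor, gives $G(rt)\le G(t)^{r^2}$ for $r\ge1$.

Every complex $z$ satisfies
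$$\log|1+z|\le\operatorname{Re}(z-z^2/2)+2|z|^3.$$
For $|z|\le\frac12$ this follows from the Taylor series. For $|z|>\frac12$ it follows from $\log|1+z|\le\operatorname{Re}z+|z|^2/2$. Since $\operatorname{Re}\big((\lambda_i^+)^2\big)=\operatorname{Re}(\lambda_i^2)$,
$$\log G(t)\le t\sum_i|\operatorname{Re}\lambda_i|-\frac{t^2}2\operatorname{Tr}X^2+2t^3\sum_i|\lambda_i|^3.$$
If (3) fails at some $t\le16$, then $\log G(t)\le t^2n/6000$. Hence $\log G(16)\le n/20$, and
$$|\chi_p|\le e^{n/20}16^{-p}\qquad\text{for all }p. \tag{8}$$
It remains to bound the probability of (8).

*Step 2: Krylov vectors.* For each $j$, fewer than $m/4$ indices $i$ have $\Sigma_j[i,i]<1/m$. Otherwise the corresponding principal submatrix would have trace less than one. By averaging, some index $i$ has $\Sigma_j[i,i]\ge1/m$ for more than $3m/4$ values of $j$. Permuting rows and columns together, assume $i=1$.

Let $\xi_j$ be the rows of $X$, and let $X_0$ be $X$ with its first row set to zero. Define
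$$y_p=X_0^pe_1,\qquad \ell_{j,p}=\operatorname{dist}\big(\Sigma_j^{1/2}y_p,\ \operatorname{span}\{\Sigma_j^{1/2}y_i:i<p\}\big).$$
Let $\ell_p$ be the $\lceil m/4\rceil$-th largest of $\ell_{2,p},\dots,\ell_{m,p}$. Our choice of index gives $\ell_0\ge m^{-1/2}$.

Knowing $y_0,\dots,y_p$ means knowing $\xi_j\cdot y_i$ for $j\ge2$ and $i<p$. Each direction $y_i$ is determined by the earlier observations. By successive Gaussian conditioning, the rows therefore remain independent and Gaussian. The coordinates $\xi_j\cdot y_p$ of $y_{p+1}$, for $j\ge2$, have conditional variances $\ell_{j,p}^2$.

Let $p<q$, and let $I$ be a set of $\lceil m/4\rceil$ indices $j\ge2$ with $\ell_{j,p}\ge\ell_p$. For every $j$, including $j=1$, the conditional covariance of $\Sigma_j^{1/2}y_{p+1}$ is at least $\ell_p^2\,\Sigma_j^{1/2}E_I\Sigma_j^{1/2}$. By hypothesis, this matrix has $n$ eigenvalues that are at least $\ell_p^2/n$.

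Projecting away the at most $q$ earlier vectors leaves $n-q$ such eigenvalues, by interlacing. A nonzero mean only lowers the Gaussian measure of a centered ball. So $n\ell_{j,p+1}^2/\ell_p^2$ stochastically dominates a chi-square variable with $n-q$ degrees of freedom. Consequently
$$\mathbb E[\ell_{j,p+1}^{-q}\mid y_0,\dots,y_p]\le\frac{n^{q/2}\,\ell_p^{-q}}{(n-q-2)(n-q-4)\cdots(n-2q)}\le2^{q/2}\ell_p^{-q}.$$

At least $m/2$ indices $j\ge2$ have $\ell_{j,p+1}\le\ell_{p+1}$. Thus $\ell_{p+1}^{-q}\le\frac2m\sum_{j\ge2}\ell_{j,p+1}^{-q}$, and $\mathbb E\ell_{p+1}^{-q}\le2^q\,\mathbb E\ell_p^{-q}$. By induction,
$$\mathbb E\,\ell_{1,p}^{-q}\le(2^p\sqrt m)^q\qquad(1\le p\le q). \tag{9}$$

*Step 3: the first row.* The matrix determinant lemma gives the identity of power series
$$\det(I+tX)=\det(I+tX_0)\Big(1+\sum_{p\ge0}(-1)^pt^{p+1}\,\xi_1\cdot y_p\Big).$$
Given $X_0$ and the values $\xi_1\cdot y_i$ for $i<p$, the coefficients $\chi_1,\dots,\chi_p$ are known. The next coefficient $\chi_{p+1}$ is Gaussian with standard deviation $\ell_{1,p}$. It lies in $[-u,u]$ with conditional probability at most $u/\ell_{1,p}$.

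Multiply these bounds for $p=1,\dots,q$, and apply Hölder's inequality with (9):
$$\Pr\big((8)\text{ holds}\big)\le\mathbb E\prod_{p=1}^q\frac{e^{n/20}16^{-p}}{\ell_{1,p}}\le\big(e^{n/20}\sqrt m\big)^q\,8^{-q(q+1)/2}.$$
Since $\sqrt m\le e^{n/20}$, $\log8>2$ and $q\ge n/5$, the right side is at most $e^{q(n/10-q)}\le e^{-n^2/50}$. □
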